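\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Id}{\mathrm{Id}}

\title{Optimal Privacy Bounds for Mixture Mechanisms and Their Composition via $f$-Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private algorithm that runs on a secretly randomized input, such as a subsample, outputs a mixture distribution. The known inequalities for such mixtures are sharp only in special cases, and composing the resulting bounds causes a further loss. We study both losses for arbitrary finite mixtures, given a lower bound on the trade-off function between each two components. For one round, we show that the optimal trade-off function is that of a least favorable pair obtained by isotonic regression. In general no single mechanism attains this pair. Our main theorem says that under Gaussian differential privacy one mechanism nearly does. If the privacy parameter is multiplied by $C\sqrt{\log(1/\eta)}$, then some mechanism outputs exactly the least favorable pair, apart from an erasure of probability $\eta$. The constant $C$ is absolute. Hence, for every mixture and all $\epsilon$ at once, the tensor product of the optimal one-round bounds is tight up to a constant factor in the noise and a factor two in the number of rounds. The main theorem has no analog for $(0,\delta)$-DP. Finally, we compute the optimal composed guarantee to any accuracy by a sequence of convex programs.
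\end{abstract}

\section{Introduction}

Differential privacy (DP, \cite{DMNS}) limits what the output of an algorithm reveals about one record. In the formulation called $f$-DP \cite{DRS}, the limit is a curve that bounds the type II error of every test in terms of its type I error. This formulation has an exact composition rule: the curves of successive steps are combined by a tensor product. The rule is exact because each curve is attained, at all error levels, by one worst-case mechanism \cite{KOV,DRS}.

Many private algorithms first make a hidden random choice, such as a batch, a resample or a starting point. Their outputs are mixtures. Balle, Barthe and Gaboardi \cite{BBG} analyzed mixtures through couplings and the advanced joint convexity of the hockey-stick divergence. Wang, Su, Ye, Shokri and Su \cite{WSYSS} developed the $f$-DP counterparts, called joint concavity and advanced joint concavity. The first of these was found independently in \cite{WCA}, and a recent treatment is \cite{CNS}. Schuchardt et al.\ \cite{SSKG} extended the coupling method to mechanism-specific bounds through conditional optimal transport.

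Two questions remain, and both are raised in \cite{WSYSS}.

\begin{itemize}
\item \emph{What is the best inequality for a mixture?} Joint concavity gives the hidden index to the adversary and is usually loose. Advanced joint concavity treats two components and has free parameters. Exact answers are known for particular schemes such as subsampling \cite{BBG,DRS}, and for the worst-case likelihood ratio under pure DP \cite{CGPX,GK}.

\item \emph{How do mixture mechanisms compose?} Accountants find a dominating pair for one round and take its tensor power \cite{ZDW}. For a mixture, the worst case can change with the error level, so the reason for exactness given above is lost. The loss is real. For fixed-size batches, a dominating-pair accountant does not always beat a R\'enyi accountant \cite{LRKS}; see also \cite{Bok}. We know of no earlier bound on the size of this loss for general mixtures.
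\end{itemize}

\textbf{Our contributions.}
We treat both questions in the black-box setting, where the components are known only through bounds on their pairwise trade-off functions.

First, we determine the optimal inequality for every finite mixture (Theorem~\ref{thm:one}). Joint concavity becomes exact if the index may be relabeled, depending on the noise, before it is released. One relabeling is optimal at all error levels, and it is found by an isotonic regression.

Second, and this is the main result, we show that under Gaussian DP the resulting least favorable pair can be realized by a single mechanism (Theorem~\ref{thm:main}). The price is an erasure of fixed small probability and a constant factor in the noise. That factor does not depend on the number of components, their weights, their geometry or the privacy level. It follows that no black-box accountant can beat the tensor product by more than absolute constants (Corollary~\ref{cor:comp}). For $(0,\delta)$-DP, by contrast, the price of using a single mechanism is unbounded (Proposition~\ref{prop:tv}).

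We also compute the optimal composed guarantee to any accuracy (Theorem~\ref{thm:lp}) and identify its limit for large noise (Corollary~\ref{cor:clt}).

\section{Preliminaries on differential privacy}

The trade-off function between distributions $P$ and $Q$ is
\[
T(P,Q)(\alpha)=\inf\{1-\mathbb E_Q\phi:\ \mathbb E_P\phi\le\alpha,\ 0\le\phi\le1\}.
\]
A mechanism is $f$-DP if its outputs on neighboring datasets have trade-off function at least $f$. We write $\Id(\alpha)=1-\alpha$ and $f^{-1}(\beta)=\inf\{\alpha:f(\alpha)\le\beta\}$. With $\Phi$ the standard normal cdf, let $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$. A $G_\mu$-DP mechanism is called $\mu$-GDP. The tensor product is $T(P,Q)\otimes T(P',Q')=T(P\times P',Q\times Q')$.

The \emph{profile} of $f$ is $\delta_f(\gamma)=\sup_\alpha\{1-f(\alpha)-\gamma\alpha\}$ for $\gamma\ge0$. For $f=T(P,Q)$ it equals the hockey-stick divergence $H_\gamma(Q\|P)=\int(q-\gamma p)_+$. Thus $\delta_f(e^\epsilon)$ is the $\delta$ of $(\epsilon,\delta)$-DP for this ordered pair.

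A \emph{mixture scheme} consists of a finite index set $V$, two probability vectors $w,v$ on $V$, and trade-off functions $f_{xy}$ for $x,y\in V$. Zero weights are allowed, and $f_{xy}=0$ imposes no constraint. A mechanism $M=(M_x)_{x\in V}$ is \emph{admissible} if $T(M_x,M_y)\ge f_{xy}$ for all $x,y$. Its two mixtures are $M_w=\sum_xw_xM_x$ and $M_v=\sum_xv_xM_x$. The best bound that the constraints imply is
\[
f^\star(\alpha)=\inf\{T(M_w,M_v)(\alpha):\ M\text{ admissible}\}.
\]
Put $g_{xy}=1-f_{xy}$. Without changing the admissible class (Appendix~\ref{app:found}), we assume
\begin{equation}\label{eq:norm}
f_{xx}=\Id,\qquad f_{yx}=f_{xy}^{-1},\qquad g_{xz}\le g_{yz}\circ g_{xy}.
\end{equation}

In an \emph{$n$-round composition}, each round draws a fresh hidden index, from $w$ under the null and from $v$ under the alternative. An admissible mechanism, chosen as a function of the earlier outputs, is applied to that index. We write $f^{[n]}$ for the pointwise infimum of the trade-off functions of all such transcripts.

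A \emph{Gaussian scheme} has $f_{xy}=G_{\mu d(x,y)}$, where $d$ is a finite-valued metric on $V$ and $\mu>0$. In this case we call the admissible mechanisms $\mu$-GDP and write $f^\star_\mu$ and $f^{[n]}_\mu$. The main example takes $V$ to be a space of datasets and $d$ the distance in its neighboring graph. By group privacy \cite{DRS}, this agrees with the usual meaning of $\mu$-GDP. For any randomized preprocessing $\mathcal S$ and neighbors $\mathcal D_0,\mathcal D_1$, the weights $w$ and $v$ are then the laws of $\mathcal S(\mathcal D_0)$ and $\mathcal S(\mathcal D_1)$.

\section{Optimal joint concavity of trade-off functions}\label{sec:one}

Attach an independent uniform variable to the index. On $\Omega=V\times[0,1]$ this gives the distributions $P^\circ=w\times\mathrm{Unif}$ and $Q^\circ=v\times\mathrm{Unif}$. Define
\[
(x,u)\preceq(y,u')\quad\text{if and only if}\quad g_{yx}(u')\le u.
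\]
This relation is closed, and by \eqref{eq:norm} it is reflexive and transitive. To interpret it, suppose a test rejects index $x$ with probability $a_x$, and let it reject $(x,u)$ when $u<a_x$. The privacy constraints force a test that rejects one point to reject all larger points. For distributions on $\Omega$, we write $R\preceq R'$ if they have a coupling that is ordered almost surely.

Let $m=P^\circ+Q^\circ$ and $\rho(x,u)=v_x/(w_x+v_x)$, with $0/0=0$. Let $Y$ minimize $\int(Y-\rho)^2\,dm$ over all $\preceq$-increasing functions $Y:\Omega\to[0,1]$. That is, $Y$ is the isotonic regression of the posterior probability of the alternative. The \emph{least favorable pair} is
\[
dP^\star=(1-Y)\,dm,\qquad dQ^\star=Y\,dm.
\]

\begin{theorem}[Optimal joint concavity]\label{thm:one}
The following hold for every mixture scheme.
\begin{itemize}
\item[(a)] If $P'\preceq P^\circ$ and $Q^\circ\preceq Q'$, then $T(M_w,M_v)\ge T(P',Q')$ for every admissible $M$.
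\item[(b)] We have $P^\star\preceq P^\circ$, $Q^\circ\preceq Q^\star$ and $f^\star=T(P^\star,Q^\star)$. Each value $f^\star(\alpha)$ is attained by a one-bit admissible mechanism. On input $x$, it draws a uniform $U$ and compares $Y(x,U)$ with a threshold, breaking ties at random.
\end{itemize}
\end{theorem}

Part (a) contains joint concavity. Suppose that $w$ and $v$ put the same weight on the indices $(0,i)$ and $(1,i)$, and that $g_i=g_{(0,i),(1,i)}$ is a bijection. Moving $((1,i),u)$ up to $((0,i),g_i^{-1}(u))$ gives the released-index bound of \cite[Lemma 3.1]{WSYSS}. The extra freedom in (a) is that the new index may depend on $u$, and that its law may differ under the two hypotheses. Part (b) says that this freedom is all that is needed.

\textbf{Remark.} The theorem is also a Neyman--Pearson lemma for private tests between two arbitrary priors on datasets. The description of private tests by their rejection probabilities is due to Awan and Slavkovi\'c and to Awan and Vadhan \cite{AS,AV}, who found the optimal tests for exchangeable binary data. For product priors, \cite{CKMSU} gives tests that are optimal up to constants in the sample size. Our proof uses classical properties of isotonic regression \cite{BB}, and the conclusion parallels the least favorable pairs of Huber and Strassen \cite{HS}.

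\begin{proposition}\label{prop:strict}
Consider a Gaussian scheme on $\{0,1\}\times\{1,\dots,N\}$ in which $w_{(0,i)}=v_{(1,i)}>0$ and these weights sum to one. If the distances $d((0,i),(1,i))$ are not all equal, then for all large $\epsilon$ the value $\delta_{f^\star}(e^\epsilon)$ is strictly smaller than the bound from joint concavity.
\end{proposition}

Sensitivities that vary with the index are what drive the analysis of random initialization in \cite{WSYSS}. In that situation, releasing the index is therefore not optimal.

\section{Privacy analysis of composed mixture mechanisms}\label{sec:comp}

\subsection{Theoretical privacy guarantee}

The composition theorem of \cite{DRS} gives $f^{[n]}\ge(f^\star)^{\otimes n}$. Equality would follow if one admissible mechanism had the mixtures $P^\star$ and $Q^\star$. The natural candidate releases $Y(x,U)$. However, only the individual threshold tests of $Y$ are private, and its exact value can identify $x$. Our main theorem replaces this candidate by a private mechanism.

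\begin{theorem}[Realization of the least favorable pair]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $(P^\star,Q^\star)$ be the least favorable pair of any Gaussian scheme with parameter $\mu$, and let $0<\eta\le1/2$. Then there is a $C\sqrt{\log(1/\eta)}\,\mu$-GDP mechanism $M$ with
\[
M_w=(1-\eta)P^\star+\eta\,\mathbf 1_\bot,\qquad M_v=(1-\eta)Q^\star+\eta\,\mathbf 1_\bot,
\]
where $\mathbf 1_\bot$ is the point mass at an erasure symbol.
\end{theorem}

The difficulty is that the optimal tests at different error levels may use unrelated features of the index. There are infinitely many levels, so we cannot afford to run them all. The proof keeps a sequence of tests with geometrically decreasing sizes. The mechanism first estimates, privately, the position $j$ in this sequence beyond which the tests rarely reject the given index. The tests beyond $j$ can all be run at a bounded total cost. The tests before $j$ are replaced by a single one of them. This recovers a constant fraction of the profile, and repeating the construction on the posterior weights raises the fraction to $1-\eta$.

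\begin{corollary}[Tightness of the tensor product]\label{cor:comp}
There is an absolute constant $C'$ such that the following hold for every Gaussian scheme, $n\ge1$ and $\gamma>0$. Let $\delta^{[n]}_\mu$ and $\delta^{\otimes n}_\mu$ be the profiles of $f^{[n]}_\mu$ and $(f^\star_\mu)^{\otimes n}$.
\begin{itemize}
\item[(a)] $\delta^{[n]}_\mu(\gamma)\le\delta^{\otimes n}_\mu(\gamma)\le(1-2^{-n})^{-1}\,\delta^{[2n]}_{C'\mu}(\gamma)$.
\item[(b)] If $0<\zeta\le1/2$ and $\mu'=C'\sqrt{\log(n/\zeta)}\,\mu$, then $\delta^{\otimes n}_\mu(\gamma)\le(1-\zeta)^{-1}\,\delta^{[n]}_{\mu'}(\gamma)$.
\item[(c)] If $\mu d(x,y)\le R$ on the support of $w+v$, then $f^{[n]}_{C'(1+R)\mu}\le(f^\star_\mu)^{\otimes n}\le f^{[n]}_\mu$.
\end{itemize}
In each case the tensor product is matched by one fixed mechanism, used in every round.
\end{corollary}

\textbf{Remark.} The errors in $\delta$ are multiplicative, so the corollary applies at arbitrarily small $\delta$. For any $F$-divergence with $F(1)=0$, the mechanism of Theorem~\ref{thm:main} has divergence $(1-\eta)D_F(Q^\star\|P^\star)$, and no $\mu$-GDP mechanism exceeds $D_F(Q^\star\|P^\star)$. One mechanism therefore competes with all $\mu$-GDP mechanisms in all divergences at once. Exact universal optimality is known for a single count under pure DP \cite{GRS}, and it fails for slightly richer queries \cite{BN}.

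\textbf{Remark.} Suppose instead that one hidden index is reused in all rounds, and that round $t$ is $\mu_t$-GDP. Then the exact answer is $f^\star_\mu$ with $\mu^2=\sum_t\mu_t^2$. Indeed, the transcript is $\mu$-GDP. Conversely, every nonconstant $\mu$-GDP test rejects with probability $\Phi(\psi(x))$ for a $\mu$-Lipschitz $\psi$. This test can be computed from the releases $\mu_t\psi(x)/\mu+\mathcal N(0,1)$.

\subsection{Exact computation and comparisons}

Our constant $C$ is far too large for numerical use. For that purpose $f^{[n]}$ can be computed directly, for arbitrary constraints. The idea is that the first round only needs to output the type I error that the later rounds will spend. A recursion in this spirit was used for exponential mechanisms in \cite{DDR}.

Fix $\tau,\alpha_0\in(0,1/2)$. Let $\mathcal G\subset[0,1]$ be a finite grid that contains $0$ and $1$ and meets $[s,(1+\tau)s+\alpha_0]$ for every $s\in[0,1]$. A grid with $O(\tau^{-1}\log(1/\alpha_0))$ points suffices. For $\alpha\ge0$, put $\hat f_0(\alpha)=(1-\alpha)_+$ and
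\[
\hat f_{n+1}(\alpha)=\min\Big\{\sum_{s\in\mathcal G}M_v(s)\hat f_n(s):\ M\text{ admissible with outputs in }\mathcal G,\ \sum_{s\in\mathcal G}M_w(s)\,s\le\alpha\Big\}.
\]

\begin{theorem}\label{thm:lp}
For every mixture scheme, $n\ge0$ and $\alpha\in[0,1]$,
\[
\hat f_n\big((1+\tau)^n(\alpha+n\alpha_0)\big)\le f^{[n]}(\alpha)\le\hat f_n(\alpha).
\]
\end{theorem}

Tabulating $\hat f_n$ on $\mathcal G$ takes $n|\mathcal G|$ convex programs, each in $|V||\mathcal G|$ variables. If the $f_{xy}$ are piecewise linear, these can be written as linear programs. A piece $1-\delta-\gamma\alpha$ of $f_{xy}$ gives the constraint $\sum_s(M_y(s)-\gamma M_x(s))_+\le\delta$.

For large noise, the constants in Corollary~\ref{cor:comp} disappear. Let $W_1$ be the Wasserstein-1 distance between $w$ and $v$ in the metric $d$.

\begin{corollary}\label{cor:clt}
Fix $V,d,w,v$ and $\mu$. As $n\to\infty$, both $f^{[n]}_{\mu/\sqrt n}$ and $(f^\star_{\mu/\sqrt n})^{\otimes n}$ converge to $G_{\mu W_1}$ on $(0,1)$.
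\end{corollary}

In the same limit, joint concavity with a coupling $(X,X')$ of $w$ and $v$ gives the parameter $\mu\sqrt{\mathbb E\,d(X,X')^2}$, by the law of large numbers. The best coupling thus gives the Wasserstein-2 distance, which can exceed $W_1$ by an arbitrarily large factor.

\section{Limits of the realization theorem}\label{sec:limits}

Some loss in Theorem~\ref{thm:main} is necessary. This is already so in the three-point scheme that describes sampling without replacement when one record is substituted.

\begin{proposition}\label{prop:triangle}
Let $V=\{0,+,-\}$ with all distances equal to $1$, and let $0<p<1$. Put $w_0=v_0=1-p$ and $w_-=v_+=p$. Then no $\mu$-GDP mechanism satisfies $T(M_w,M_v)=f^\star_\mu$.
\end{proposition}

The theorem also depends on the form of the constraints. For $(0,\delta)$-DP it fails even if only a small constant fraction of the profile is required.

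\begin{proposition}\label{prop:tv}
For all $B,c>0$ there are a path $V$, weights $w,v$ and a number $\delta>0$ with the following property. Let $f^\star$ be the optimal bound for $(0,\delta)$-DP mechanisms on the path. Then no $(0,B\delta)$-DP mechanism satisfies $H_\gamma(M_v\|M_w)\ge c\,\delta_{f^\star}(\gamma)$ for all $\gamma\ge1$.
\end{proposition}

The proof shows that $B/c$ must grow at least logarithmically in $|V|$.

\section{Discussion}

We have found the best bound on a finite mixture that follows from pairwise trade-off functions. Under Gaussian DP, tensoring this bound loses only absolute constants, whatever the preprocessing is. Larger gains must come from properties of the base mechanism beyond its privacy parameter, such as the product structure used in the analysis of shuffling.

Three questions are left open. We do not know whether Theorem~\ref{thm:main} holds with $\eta=0$ and an absolute constant, although the proof of Corollary~\ref{cor:comp}(c) gives this when the support has bounded diameter in the metric $\mu d$. We have made no attempt to find the best constants. Finally, our results cover indices that are independent across rounds or identical in all rounds, and they do not cover other forms of dependence.

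\appendix

\section{Essential foundations}\label{app:found}

All output spaces are standard Borel. We use the following published results.

\begin{lemma}[\cite{DRS}]\label{lem:drs}
\begin{itemize}
\item[(a)] A function $f:[0,1]\to[0,1]$ is a trade-off function if and only if it is convex, continuous, nonincreasing and at most $\Id$. We have $T(Q,P)=T(P,Q)^{-1}$. For trade-off functions, $f\le f'$ if and only if $\delta_f(\gamma)\ge\delta_{f'}(\gamma)$ for all $\gamma>0$.
\item[(b)] (Blackwell.) $T(P,Q)\le T(P',Q')$ if and only if one Markov kernel maps $P$ to $P'$ and $Q$ to $Q'$.
\item[(c)] (Composition.) Fix two inputs. If step $t$ of an adaptive procedure has trade-off function at least $f_t$ for every history, then the transcript has trade-off function at least $f_1\otimes\cdots\otimes f_n$. Moreover, $G_a\otimes G_b=G_{\sqrt{a^2+b^2}}$.
\end{itemize}
\end{lemma}

\begin{lemma}[\cite{Str}]\label{lem:str}
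Let $\preceq$ be a closed, reflexive and transitive relation on a compact metric space. Probability measures satisfy $R\preceq R'$ if and only if $R(U)\le R'(U)$ for every Borel upper set $U$.
\end{lemma}

Let $\varphi=\Phi'$ and $I(p)=\varphi(\Phi^{-1}(p))$, so that $(\Phi^{-1})'=1/I$. The function $I$ is concave, vanishes at $0$ and $1$, and has $I(1/2)>1/3$. For an absolute constant $c_I>0$,
\begin{equation}\label{eq:I}
\tfrac23\,p(1-p)\le I(p)\le p\sqrt{2\log(1/p)},\qquad I(p)\ge c_I\,p\sqrt{2\log(1/p)}\quad\text{for }p\le\tfrac14.
\end{equation}
The first bound follows from concavity. For the second, $I(p)/p$ is the mean of a standard normal variable on its upper tail of mass $p$. Jensen's inequality gives $e^{\lambda I(p)/p}\le e^{\lambda^2/2}/p$, and we take $\lambda=I(p)/p$. The third holds because $I(p)\sim p\sqrt{2\log(1/p)}$ as $p\to0$.

To arrange \eqref{eq:norm}, first replace $f_{xy}$ by $\max\{f_{xy},f_{yx}^{-1}\}$. Then $f_{yx}=f_{xy}^{-1}$, which is equivalent to
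\begin{equation}\label{eq:flip}
b\le g_{xy}(a)\iff1-a\le g_{yx}(1-b)\qquad(a,b\in[0,1]).
\end{equation}
Next replace $g_{xy}$ by the minimum, over simple paths from $x$ to $y$, of the composition of the functions $g$ along the path. The minimum is concave, and every admissible mechanism already satisfies it. Reversing paths shows that \eqref{eq:flip} is preserved.

\begin{lemma}[cf.\ \cite{AS,AV}]\label{lem:K}
Let $K=\{a\in[0,1]^V:a_y\le g_{xy}(a_x)\text{ for all }x,y\}$. A mechanism is admissible if and only if $(M_x(A))_{x\in V}\in K$ for every event $A$. For $a\in K$, the mechanism $M_x=\mathrm{Bernoulli}(a_x)$ is admissible. Consequently,
\[
1-f^\star(\alpha)=\max\{\ip va:a\in K,\ \ip wa\le\alpha\},\qquad\delta_{f^\star}(\gamma)=\max_{a\in K}\ip{v-\gamma w}a.
\]
\end{lemma}

\begin{proof}
Admissibility says that the rejection probabilities of every test lie in $K$. The set $K$ is compact and convex, so it suffices to check events. It contains the constant vectors, and by \eqref{eq:flip} it is invariant under $a\mapsto1-a$. This covers all four events of a one-bit mechanism.
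\end{proof}

For a Gaussian scheme with parameter $L$, we write $K_L$ for this set. It consists of $0$, $1$ and the vectors $a$ for which $\Phi^{-1}(a)$ is $L$-Lipschitz.

\section{Technical details of Section~\ref{sec:one}}

\subsection{Proof of Theorem~\ref{thm:one}}

We first match upper sets with tests. For $a\in K$, let $U_a=\{(x,u):u<a_x\}$. If $(x,u)\in U_a$ and $g_{yx}(u')\le u$, then $g_{yx}(u')<a_x\le g_{yx}(a_y)$, so $u'<a_y$. Thus $U_a$ is an upper set.

Conversely, let $U$ be an upper set. Its section over $x$ is an initial interval of $[0,1]$, of some length $a_x$. Suppose that $a_x>g_{yx}(a_y)$. Then $a_y<1$, and by continuity some $u'>a_y$ has $u:=g_{yx}(u')<a_x$. Now $(x,u)\in U$ and $(x,u)\preceq(y,u')\notin U$, a contradiction. Hence $a\in K$.

\emph{Part (a).} A test of an admissible mechanism gives a vector $a\in K$. We have $P'(U_a)\le P^\circ(U_a)=\ip wa$ and $Q'(U_a)\ge Q^\circ(U_a)=\ip va$. So $U_a$ tests $P'$ against $Q'$ with errors no larger than those of the given test.

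\emph{Part (b).} The increasing functions with values in $[0,1]$ form a convex subset of $L^2(m)$. This subset is closed: pass to an almost everywhere convergent subsequence and take its upper limit, which is increasing on all of $\Omega$. Hence $Y$ exists. Truncation to $[0,1]$ preserves monotonicity and does not increase the distance to $\rho$. So $Y$ is also optimal among all bounded increasing functions.

For an upper set $U$ and $t>0$, the function $Y+t1_U$ is increasing. For Lipschitz $h$ and small $|t|$, so is $Y+th(Y)$. Differentiating the objective at $t=0$ gives
\[
\int_U(\rho-Y)\,dm\le0,\qquad\int(\rho-Y)\,h(Y)\,dm=0.
\]
Recall that $dQ^\circ=\rho\,dm$ and $P^\star+Q^\star=P^\circ+Q^\circ$. By the second relation, $Y$ has the same law under $Q^\star$ as under $Q^\circ$, and the same law under $P^\star$ as under $P^\circ$. In particular, $P^\star$ and $Q^\star$ are probability measures. The first relation gives $Q^\circ(U)\le Q^\star(U)$ and $P^\star(U)\le P^\circ(U)$. Lemma~\ref{lem:str} yields the two orderings, and part (a) gives $f^\star\ge T(P^\star,Q^\star)$.

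The likelihood ratio of $Q^\star$ to $P^\star$ is $Y/(1-Y)$. By the Neyman--Pearson lemma, each level $\alpha$ has an optimal test $\phi$ that is a convex combination of $1_{\{Y>t\}}$ and $1_{\{Y\ge t\}}$. Both sets are upper sets, so $a_x=\int_0^1\phi(x,u)\,du$ defines a vector in $K$. Since $\phi$ is a function of $Y$, we have $\ip wa=\mathbb E_{P^\star}\phi$ and $\ip va=\mathbb E_{Q^\star}\phi$. Thus the admissible mechanism $\mathrm{Bernoulli}(a_x)$ attains $T(P^\star,Q^\star)(\alpha)$. \qed

\subsection{Proof of Proposition~\ref{prop:strict}}

Put $\mu_i=\mu d((0,i),(1,i))$. The bound from joint concavity is
\[
\sum_iw_{(0,i)}\max_z\{\Phi(z+\mu_i)-e^\epsilon\Phi(z)\}.
\]
The $i$-th maximum is positive and is attained only at $z_i=-\epsilon/\mu_i-\mu_i/2$. By Lemma~\ref{lem:K}, equality with $\delta_{f^\star}(e^\epsilon)$ requires some $a\in K_\mu$ with $\Phi^{-1}(a_{(0,i)})=z_i$ for all $i$. If $\mu_i\ne\mu_j$, then $|z_i-z_j|\to\infty$ as $\epsilon\to\infty$, which violates the Lipschitz condition. \qed

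\section{Technical details of Theorem~\ref{thm:main}}

Rescale $d$ so that $\mu=1$. Write
\[
D(\gamma)=\max_{a\in K_1}\ip{v-\gamma w}a,\qquad D_M(\gamma)=H_\gamma(M_v\|M_w).
\]

\subsection{Running many rare tests at once}

Call $q:V\to(0,1]$ \emph{$L$-regular} if $\sqrt{\log(1/q)}$ is $L$-Lipschitz. By the triangle inequality in the plane, the product of an $L$-regular and an $L'$-regular function is $(L+L')$-regular. Every nonzero $a\in K_1$ is $1$-regular, because by \eqref{eq:I} the derivative of $z\mapsto\sqrt{\log(1/\Phi(z))}$ is at most $1/\sqrt2$ in absolute value.

\begin{lemma}\label{lem:rare}
Let $(q_k)$ be countably many $L$-regular functions with $\sum_k\sqrt{q_k(x)}\le1/2$ for all $x$. The mechanism that outputs $k$ with probability $q_k(x)$, and a blank symbol otherwise, is $(2L/c_I)$-GDP.
\end{lemma}

\begin{proof}
Fix $x,y\in V$. For $s\in[0,1]$, let $z_k(s)$ interpolate linearly between $\sqrt{\log(1/q_k(x))}$ and $\sqrt{\log(1/q_k(y))}$. Both endpoints exceed $1$, and $e^{-z^2/2}$ is convex on $[1,\infty)$. Hence $\sum_ke^{-z_k(s)^2/2}\le1/2$ for all $s$.

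Let $A$ be a finite nonempty set of indices $k$, and put $p(s)=\sum_{k\in A}e^{-z_k(s)^2}\le1/4$. Let $\bar z$ be the mean of the $z_k$, $k\in A$, under the weights $e^{-z_k^2}/p$. Jensen's inequality gives
\[
e^{\bar z^2/2}\le\frac1p\sum_{k\in A}e^{-z_k^2/2}\le\frac1p.
\]
Therefore $|p'|\le2Ld(x,y)\,p\bar z\le2Ld(x,y)\,p\sqrt{2\log(1/p)}$. By \eqref{eq:I}, $\Phi^{-1}(p(s))$ changes by at most $(2L/c_I)d(x,y)$ on $[0,1]$. Infinite sets $A$ follow by taking limits, and events containing the blank symbol follow by taking complements. Now apply Lemma~\ref{lem:K}.
\end{proof}

\subsection{Recovering a constant fraction of the profile}

\begin{proposition}\label{prop:key}
There are absolute constants $C_0$ and $c_0\in(0,1)$ with the following property. For all $V,d,w,v$, some $C_0$-GDP mechanism $M$ with countably many outputs satisfies $D_M(\gamma)\ge c_0D(\gamma)$ for all $\gamma\ge1$.
\end{proposition}

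\begin{proof}
If $v=w$, then $D$ vanishes on $[1,\infty)$. So assume $v\ne w$, and put $\theta=e^{-19}$.

\medskip\noindent\emph{Step 1: a sparse sequence of optimal tests.}
This step adapts a standard discretization of concave functions from interpolation theory \cite{BK}.

If a nonzero $a\in K_1$ attains $D(\gamma)$, then $D(\gamma)>0$. Otherwise $a/2$ would attain it too. Each $g_{xy}$ with $x\ne y$ is strictly concave and vanishes at $0$, so $a/2$ is an interior point of $K_1$. This would force $v=\gamma w$ and hence $v=w$. In particular $D(1)>0$, since otherwise $a=1$ would attain it.

We construct nonzero tests $a_k\in K_1$ and numbers $1=\gamma_0\le\gamma_1\le\cdots$ such that $a_k$ attains $D(\gamma_k)$. Write
\[
t_k=\ip w{a_k}>0,\qquad\ell_k(\gamma)=\ip{v-\gamma w}{a_k}.
\]
Let $a_0$ attain $D(1)$. The function $\beta=1-f^\star$ is concave and continuous, and $\beta(0)=0$ because all distances are finite. Given $a_k$, the concave function $\beta(t)-\gamma_kt$ rises from $0$ at $t=0$ to its maximum $D(\gamma_k)>0$ at $t=t_k$. Choose $t_{k+1}\in(0,t_k)$ at which it equals $\theta D(\gamma_k)$. Let $a_{k+1}$ attain $\beta(t_{k+1})$. Its size is exactly $t_{k+1}$, because $\beta$ is strictly increasing on $[0,t_k]$. Let $\gamma_{k+1}\ge\gamma_k$ be a supergradient of $\beta$ at $t_{k+1}$. Then $a_{k+1}$ attains $D(\gamma_{k+1})$, and by construction and concavity,
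\begin{equation}\label{eq:sizes}
\ell_{k+1}(\gamma_k)=\theta\ell_k(\gamma_k),\qquad t_{k+1}\le\theta t_k.
\end{equation}
The line $\ell_k$ has slope $-t_k$, so \eqref{eq:sizes} implies
\begin{equation}\label{eq:lines}
\ell_j(\gamma)\le\theta^{j-k}\ell_k(\gamma)\qquad(j\ge k,\ \gamma\le\gamma_k).
\end{equation}

We claim that for every $\gamma\ge1$ with $D(\gamma)>0$, some $k$ satisfies
\begin{equation}\label{eq:cover}
\gamma\le\gamma_k\quad\text{and}\quad\ell_k(\gamma)\ge\theta D(\gamma).
\end{equation}
Indeed, $D$ is nonincreasing and $D(\gamma_k)\le\theta^k$, so there is a least $k$ with $\gamma\le\gamma_k$. The case $k=0$ is immediate. Otherwise $\ell_k-\theta D$ is concave and is nonnegative at $\gamma_{k-1}$ and $\gamma_k$, hence also at $\gamma$.

\medskip\noindent\emph{Step 2: locating the index in the sequence.}
Let $u_k=\sqrt{\log(1/a_k)}$, a $1$-Lipschitz function on $V$. For $b\in\{1,2,3\}$, set $r^b_0=-\infty$ and
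\[
r^b_j(x)=\inf_{k\ge j}\big\{u_k(x)-b\sqrt{k-j}\big\}\qquad(j\ge1).
\]
Some coordinate of $a_k$ is at most $t_k\le\theta^k$, so $u_k\ge4\sqrt k-\mathrm{diam}(V)$. Hence the infimum is attained, and $r^b_j\to\infty$ as $j\to\infty$. For $j\ge1$, the function $r^b_j$ is $1$-Lipschitz. It is nondecreasing in $j$ and nonincreasing in $b$. For $k\ge j+N$ we have $(b+1)\sqrt{k-j}\ge b\sqrt{k-j-N}+\sqrt N$, and so
\begin{equation}\label{eq:shift}
r^{b+1}_j\le r^b_{j+N}-\sqrt N\qquad(j\ge1,\ N\ge0,\ b=1,2).
\end{equation}
Let $J_b(x)=\max\{j\ge0:r^b_j(x)\le0\}$, so that $J_1\le J_2\le J_3$. For $j\ge0$, define two $1$-Lipschitz scores
\[
s_j=\max\{0,\ r^2_j,\ -r^2_{j+1}\},\qquad\bar s_j=\max\{0,\ r^3_j,\ -r^1_{j+1}\}.
\]
Here the superscripts on $r$ are values of $b$. At each $x$, we have $s_{J_2}=0$, and $\bar s_j=0$ for $J_1\le j\le J_3$. By \eqref{eq:shift}, the score $s_j$ grows outside this range:
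\begin{align*}
j=J_3+1+N&\implies s_j\ge r^2_j\ge r^3_{J_3+1}+\sqrt N\ge\sqrt N,\\
j=J_1-1-N\ge0&\implies s_j\ge-r^2_{j+1}\ge-r^1_{J_1}+\sqrt N\ge\sqrt N.
\end{align*}
Consider the exponential mechanism \cite{MT} given by $\pi_j(x)=e^{-s_j(x)}/\sum_le^{-s_l(x)}$. Since $\sum_{N\ge0}e^{-\sqrt N}\le3$, it outputs some $j\in[J_1(x),J_3(x)]$ with probability at least $1/7$. Each $\log\pi_j$ is $2$-Lipschitz, so the log-odds of every nontrivial event are $4$-Lipschitz. By the first bound in \eqref{eq:I}, releasing $j$ is $6$-GDP.

\medskip\noindent\emph{Step 3: cutting the tests into pieces.}
Let $\chi_j=\exp(-2\bar s_j^{\,2})$, which is $2$-regular. We need two estimates.

First, fix $j\ge1$ and $x$, and let $k$ attain the infimum in $r^3_j(x)$. Then $u_k\le\bar s_j+3\sqrt{k-j}$ at $x$, so $u_k^2\le2\bar s_j^{\,2}+18(k-j)$. It follows that $\chi_j\le\sum_{k\ge j}e^{18(k-j)}a_k$ everywhere. By \eqref{eq:sizes} and the choice of $\theta$,
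\begin{equation}\label{eq:small}
\ip w{\chi_j}\le2t_j\qquad(j\ge1).
\end{equation}
Second, for $k>j$ we have $\bar s_j\ge-r^1_{j+1}\ge\sqrt{k-j-1}-u_k$. Thus $\bar s_j^{\,2}+u_k^2\ge(k-j-1)/2$, and
\begin{equation}\label{eq:decay}
\sum_{k>j}\sqrt{\chi_ja_k}\le\sum_{N\ge0}e^{-N/4}\le5.
\end{equation}

Let $Z=\sum_j\pi_j\chi_j$. By Step 2, $1/7\le Z\le1$. The total variation distance between $\pi(x)$ and $\pi(y)$ is at most $2d(x,y)$, and each $\chi_j$ is $2$-Lipschitz. So $Z$ is $4$-Lipschitz. The derivative of $z\mapsto\sqrt{\log(21z)}$ is at most $7/2$ on $[1/7,1]$. Therefore $1/(21Z)$ is $14$-regular, and it is at most $1/3$. With $\kappa=1/196$, define
\[
q_{jk}=\frac{\kappa\,\chi_j\,a_k}{21Z}\qquad(j,k\ge0).
\]
These functions are $17$-regular, and
\begin{equation}\label{eq:pieces}
\sum_{j\ge0}\pi_jq_{jk}=\frac\kappa{21}\,a_k.
\end{equation}

\medskip\noindent\emph{Step 4: the mechanism.}
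For $j\ge1$, choose $k(j)\in\{0,\dots,j-1\}$ to maximize $\ip{v-\gamma_jw}{\pi_jq_{jk}}$. This choice does not depend on the input. On input $x$, the mechanism $M$ does the following.
\begin{enumerate}
\item It draws $j$ from $\pi(x)$ and releases it.
\item It releases $k$ with probability $q_{jk}(x)$, where $k$ ranges over $j,j+1,\dots$ and, if $j\ge1$, also over $k(j)$. With the remaining probability it releases a blank symbol.
\end{enumerate}
By \eqref{eq:decay}, the square roots of the probabilities $q_{jk}(x)$ used in the second step sum to at most $7\sqrt\kappa=1/2$. Lemma~\ref{lem:rare} shows that this step is $(34/c_I)$-GDP for each $j$. By Lemma~\ref{lem:drs}(c), $M$ is $C_0$-GDP with $C_0=6+34/c_I$.

\medskip\noindent\emph{Step 5: the profile of the mechanism.}
Fix $\gamma\ge1$ with $D(\gamma)>0$, and take $k$ as in \eqref{eq:cover}. Consider the event
\[
A=\{(j,k):j\le k\}\cup\{(j,k(j)):j>k\}.
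\]
Let $j>k$. Then $\gamma\le\gamma_j$, and the choice of $k(j)$ gives
\begin{align*}
\ip{v-\gamma w}{\pi_jq_{j,k(j)}}&\ge\ip{v-\gamma_jw}{\pi_jq_{j,k(j)}}\ge\ip{v-\gamma_jw}{\pi_jq_{jk}}\\
&=\ip{v-\gamma w}{\pi_jq_{jk}}-(\gamma_j-\gamma)\ip w{\pi_jq_{jk}}.
\end{align*}
By \eqref{eq:small}, $\ip w{\pi_jq_{jk}}\le\kappa t_j$. By \eqref{eq:lines} and $\ell_j(\gamma_j)>0$,
\[
(\gamma_j-\gamma)t_j=\ell_j(\gamma)-\ell_j(\gamma_j)\le\theta^{j-k}\ell_k(\gamma).
\]
Summing over all $j\ge0$ and using \eqref{eq:pieces} and \eqref{eq:cover}, we obtain
\[
M_v(A)-\gamma M_w(A)\ge\kappa\Big(\frac1{21}-\frac\theta{1-\theta}\Big)\ell_k(\gamma)\ge\frac{\kappa\theta}{22}\,D(\gamma).
\]
This proves the proposition with $c_0=\kappa\theta/22$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For $0<\gamma<1$ and any vector $a$,
\begin{equation}\label{eq:reverse}
\ip{v-\gamma w}a-(1-\gamma)=\gamma\ip{w-\gamma^{-1}v}{1-a}.
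\end{equation}
So the range $\gamma<1$ for $(w,v)$ corresponds to the range $\gamma>1$ for $(v,w)$. Apply Proposition~\ref{prop:key} in both orders, and run the two mechanisms independently on the same index. The result $M$ is $\sqrt2C_0$-GDP and satisfies
\begin{equation}\label{eq:step}
H_\gamma(M_v\|M_w)\ge(1-c_0)\big(\ip{v-\gamma w}1\big)_++c_0\max_{a\in K_1}\ip{v-\gamma w}a\qquad\text{for all }\gamma>0.
\end{equation}
A mechanism satisfying \eqref{eq:step} also exists for any nonzero nonnegative vectors $w,v$. Normalizing them only rescales $\gamma$ and multiplies both sides by the same number.

We now apply this repeatedly to one fixed index. Suppose that after $i$ steps the transcript $o$ has probability $p_o(x)$ on input $x$. By GDP, $p_o$ is either identically zero or everywhere positive. In the latter case, let the next step be the mechanism of \eqref{eq:step} for the coordinatewise products $wp_o$ and $vp_o$. The profile after $i$ steps is
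\[
D_i(\gamma)=\sum_o\big(\ip{v-\gamma w}{p_o}\big)_+,\qquad D_0(\gamma)=(1-\gamma)_+.
\]
Summing \eqref{eq:step} over $o$ gives
\[
D_{i+1}(\gamma)\ge(1-c_0)D_i(\gamma)+c_0\sum_o\max_{a\in K_1}\ip{v-\gamma w}{p_oa}\ge(1-c_0)D_i(\gamma)+c_0D(\gamma).
\]
The last inequality takes the same $a$ for all $o$ and uses $\sum_op_o=1$. Since $D\ge D_0$, after $N=\lceil c_0^{-1}\log(1/\eta)\rceil$ steps we have
\[
D_N(\gamma)\ge(1-\eta)D(\gamma)+\eta(1-\gamma)_+\qquad\text{for all }\gamma>0.
\]
By Theorem~\ref{thm:one}, the right side is the profile of the erased pair in the statement. By Lemma~\ref{lem:drs}(a) and (b), a post-processing of the transcript has exactly that pair as its mixtures. The whole mechanism is $\sqrt{2N}\,C_0$-GDP. For $\eta\le1/2$, this parameter is at most $C\sqrt{\log(1/\eta)}$ with $C$ absolute. \qed

\section{Remaining details of Section~\ref{sec:comp}}

\subsection{Proof of Corollary~\ref{cor:comp}}

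The bound $f^{[n]}_\mu\ge(f^\star_\mu)^{\otimes n}$ is Lemma~\ref{lem:drs}(c). For the other inequalities, use the mechanism of Theorem~\ref{thm:main} in every round. The erasures are visible and have the same law under both hypotheses. So the profile of the transcript is at least $\delta^{\otimes n}_\mu(\gamma)$ times the probability that at least $n$ rounds are not erased.

For (a), take $\eta=1/8$ and $2n$ rounds. More than $n$ erasures occur with probability at most $2^{2n}8^{-n}=2^{-n}$. For (b), take $\eta=\zeta/n$ and $n$ rounds.

For (c), put $\xi=\Phi(-R)/2\le1/4$. If $p\le\Phi(R)$, then $p\le(1+\xi)p\le(1+p)/2$, so concavity gives $I((1+\xi)p)\ge I(p)/2$. Hence $z\mapsto\Phi^{-1}((1+\xi)\Phi(z))$ is $3$-Lipschitz on $(-\infty,R]$.

Let $\gamma\ge1$, and let $a\in K_\mu$ attain $\delta_{f^\star_\mu}(\gamma)$. Clip $a$ to the interval spanned by its values on the support of $w+v$, which keeps it in $K_\mu$. If $\min a\le1/2$, then $\max a\le\Phi(R)$, and we put $a'=(1+\xi)a$. Otherwise we put $a'=1-(1+\xi)(1-a)$. In both cases $a'\in K_{3\mu}$ and $\ip{v-\gamma w}{a'}\ge(1+\xi)\ip{v-\gamma w}a$. Together with \eqref{eq:reverse}, this gives
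\[
\delta_{f^\star_{3\mu}}(\gamma)-(1-\gamma)_+\ge(1+\xi)\big(\delta_{f^\star_\mu}(\gamma)-(1-\gamma)_+\big)\qquad\text{for all }\gamma>0.
\]
Apply Theorem~\ref{thm:main} with parameter $3\mu$ and $\eta=\xi/(1+\xi)$. The resulting mechanism has $T(M_w,M_v)\le f^\star_\mu$, and $\log(1/\eta)=O((1+R)^2)$. Using it in every round proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:lp}}

By induction, $\hat f_n(\alpha)$ is the type II error of an actual $n$-round test of size at most $\alpha$. Such a test runs the minimizing mechanism and, on output $s$, continues with the test for $\hat f_{n-1}(s)$. This proves the upper bound.

Let $\sigma(s)=(1+\tau)s+\alpha_0$. Its iterates satisfy $\sigma^n(\alpha)\le(1+\tau)^n(\alpha+n\alpha_0)$. Each $\hat f_n$ is nonincreasing and vanishes on $[1,\infty)$. So it suffices to show $\hat f_n(\sigma^n(\alpha))\le f^{[n]}(\alpha)$, which is clear for $n=0$.

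Take any $(n+1)$-round composition and a test of size at most $\alpha$. Let $s(o)$ be its conditional type I error given the first output $o$. The later indices are independent of the first, so its conditional type II error is at least $f^{[n]}(s(o))$. Let $s'(o)$ be the smallest grid point that is at least $\min\{1,\sigma^n(s(o))\}$. Then $s'(o)\le\sigma^{n+1}(s(o))$, and by induction $\hat f_n(s'(o))\le f^{[n]}(s(o))$.

The mechanism that releases $s'(o)$ is admissible by post-processing. Since $\sigma$ is affine, the mean of $s'$ under the null is at most $\sigma^{n+1}(\alpha)$. Hence $\hat f_{n+1}(\sigma^{n+1}(\alpha))$ is at most the type II error of the test. \qed

\subsection{Proof of Corollary~\ref{cor:clt}}

Put $s=\mu/\sqrt n$ and let $a=\Phi(\psi)\in K_s$. The values of $\psi$ lie in an interval $J$ of length $s\,\mathrm{diam}(V)$, and $\ip{v-w}a\le sW_1\max_J\varphi$. Both $\ip wa$ and $\ip va$ lie in $\Phi(J)$.

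If $J$ meets $[-s^{-1/2},s^{-1/2}]$, then $\max_J\varphi/\min_J\varphi=1+o(1)$ uniformly in $a$. In that case
\[
\Phi^{-1}(\ip va)-\Phi^{-1}(\ip wa)\le(1+o(1))\,sW_1.
\]
Otherwise $\ip{v-w}a\le\Phi(-s^{-1/2})=o(1/n)$. Thus $f^\star_s\ge G_{(1+o(1))sW_1}-o(1/n)$ uniformly, and the profiles satisfy the reverse inequality with the same additive error.

The identity $H_\gamma(Q\times Q'\|P\times P')=\mathbb E_{Q'}H_{\gamma p'/q'}(Q\|P)$ lets us replace the $n$ factors one at a time, adding the errors. This gives
\[
f^{[n]}_s\ge(f^\star_s)^{\otimes n}\ge G_{(1+o(1))\mu W_1}-o(1).
\]
Conversely, Kantorovich duality provides a $1$-Lipschitz $\psi$ with $\ip w\psi=0$ and $\ip v\psi=W_1$. In each round release $s\psi(X)+\mathcal N(0,1)$, where $X$ is the hidden index. The sum of the outputs divided by $\sqrt n$ converges in law to $\mathcal N(0,1)$ under the null and to $\mathcal N(\mu W_1,1)$ under the alternative. Threshold tests then give $\limsup_nf^{[n]}_s\le G_{\mu W_1}$ on $(0,1)$. \qed

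\section{Technical details of Section~\ref{sec:limits}}

\subsection{Proof of Proposition~\ref{prop:triangle}}

For $\gamma>1$ we have $\ip{v-\gamma w}a=pa_+-\gamma pa_--(\gamma-1)(1-p)a_0$. Its unique maximizer over $K_\mu$ is
\[
a_0=a_-=\Phi(z),\qquad a_+=\Phi(z+\mu),\qquad z=-\frac1\mu\log\Big(1+\frac{\gamma-1}p\Big)-\frac\mu2.
\]
Suppose that $T(M_w,M_v)=f^\star_\mu$. Then the event $\{dM_v>\gamma\,dM_w\}$ has these three probabilities. Letting $\gamma\downarrow1$ shows that $A=\{dM_v>dM_w\}$ satisfies $M_+(A)=\Phi(\mu/2)$ and $M_0(A)=\Phi(-\mu/2)$. Exchanging $w$ and $v$ shows that the disjoint event $A'=\{dM_w>dM_v\}$ satisfies $M_+(A')=M_0(A')=\Phi(-\mu/2)$. Therefore $M_+(A\cup A')=1>M_0(A\cup A')$. This is impossible, because GDP makes $M_0$ and $M_+$ mutually absolutely continuous. \qed

\subsection{Proof of Proposition~\ref{prop:tv}}

We use a dyadic ordering, as in lower bounds for online Steiner trees \cite{IW}. Choose an integer $L$ with $c(1+L/2)>B$. Put $N=2^L$, $V=\{0,\dots,N\}$ and $\delta=1/N$. List $V$ as $x_0=0$, $x_1=N$, $x_2=N/2$, then the odd multiples of $N/4$, and so on. Let $r_k=\delta\,\mathrm{dist}(x_k,\{x_0,\dots,x_{k-1}\})$. Then $\sum_{k\ge1}r_k=1+L/2$.

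Let $v_{x_k}$ be proportional to $\tau^k$ and $w_{x_k}$ proportional to $\tau^{2k}$. For $k\ge1$, put $\gamma_k=\tau^{1/2-k}$. As $\tau\to0$,
\[
\tau^{-k}(v_{x_j}-\gamma_kw_{x_j})\longrightarrow\begin{cases}-\infty,&j<k,\\1,&j=k,\\0,&j>k.\end{cases}
\]
The test $a_x=\delta\,\mathrm{dist}(x,\{x_0,\dots,x_{k-1}\})$ is $(0,\delta)$-DP. Hence $\delta_{f^\star}(\gamma_k)\ge(r_k-o(1))\tau^k$.

Suppose that a $(0,B\delta)$-DP mechanism with densities $p_x$ attains a fraction $c$ of this profile. Then there are events $A_k$ with $M_{x_k}(A_k)\ge cr_k-o(1)$ and $M_{x_j}(A_k)=o(1)$ for $j<k$. The error terms do not depend on the mechanism. It follows that
\[
\int\max_xp_x=1+\sum_{k\ge1}\int\Big(p_{x_k}-\max_{j<k}p_{x_j}\Big)_+\ge1+c\,(1+L/2)-o(1).
\]
Going along the path in its natural order gives instead
\[
\int\max_xp_x\le1+\sum_{x=1}^N\int(p_x-p_{x-1})_+\le1+NB\delta=1+B.
\]
For small $\tau$, these bounds contradict the choice of $L$. \qed

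\end{document}
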